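# A Blockwise Pivoting Method for Joint Block Diagonalization with a Logarithmic Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint block diagonalization is the computational core of independent subspace analysis. Given $m$ symmetric or Hermitian matrices of size $n$, it asks for an orthonormal basis in which all of them are nearly block diagonal, with blocks of size at most $d$. For $d\ge2$, the existing guarantees require the underlying blocks to be well separated from each other and far from reducible. In this work, we remove these assumptions. For every fixed $d$, we give a randomized polynomial-time algorithm whose off-block energy is within a factor $O(\log n)$ of the optimum on every input, up to an exponentially small additive term and independently of $m$. The algorithm covers the space by an overcomplete family of almost invariant subspaces, and then makes them orthogonal by randomized block pivoting under a slowly relaxed condition number test. We also show that, over the complex numbers, the factor $\log n$ is the exact order of the gap of the underlying relaxation.

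## 1 Introduction

Many estimation problems in signal processing and machine learning ask for a single basis that simplifies several matrices at once. In *independent component analysis*, the slices of the fourth cumulant tensor of the whitened data are diagonal in the basis of the sources [5]. In *independent subspace analysis* (ISA), the sources come in independent groups, and the slices are only block diagonal [4, 22]. Another application is symmetry reduction in semidefinite programming [19]. Because of sampling error and model misspecification, an exact solution rarely exists, and one minimizes the energy outside the blocks.

In this work, we study the following question.

> Suppose a family of matrices is within Frobenius distance $\varepsilon$ of a family with a common block diagonal form, with blocks of size at most $d$. Can one efficiently find a block diagonal form with error comparable to $\varepsilon$, without any assumption on the blocks or on the perturbation?

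We answer it affirmatively for every fixed $d$, with error $O(\varepsilon\sqrt{\log n})$. The returned blocks obey the same size bound $d$.

### 1.1 Related work and our contributions

When there is no noise, the finest block diagonal form can be computed from the structure theory of matrix $*$-algebras [19]. For noisy data, the usual methods are Jacobi-type sweeps [1, 10, 22] and other local iterations [15]. These do not come with a comparison to the global optimum.

Maehara and Murota [17] diagonalize a matrix that almost commutes with the input. Their error bound deteriorates with the eigenvalue gaps of that matrix. Cai and R.-C. Li [3] give perturbation bounds in terms of moduli of uniqueness and non-divisibility, and Cai and P. Li [2] give sufficient conditions for identifying the blocks from noisy data. Both works also allow non-orthogonal transformations. Such results do not cover inputs in which two blocks are nearly equivalent, or one block is nearly reducible, at the scale of the noise.

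The closest gap-free result concerns $d=1$. He and Kressner [11, Theorem 8] show that diagonalizing a random linear combination gives error $O(n^{3.5}m\,\varepsilon)$ with constant probability. For $d\geq2$, we know of no published approximation ratio that holds on all inputs. The problem contains that of cutting a graph into components of at most $d$ vertices, for which an $O(\log d)$-approximation is known [14], but there the basis is given in advance.

Our method combines several existing tools. Pivoted QR factorization is used in [6] to compute localized bases, and pivoting on whole blocks, together with polar factors, is used in [9]. For blocks of size one, our random step is the conditioning rule of a projection determinantal process [12, 16], and our potential is the gauge-invariant spread of Marzari and Vanderbilt [18]. We split small blocks as in [17]. The lower bound uses Voiculescu's unitaries [23] and the winding number argument of [8, 13]. A related logarithmic bound for Gabor bases appears in [21].

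We summarize our contributions in the following:

1. We give a polynomial-time $O(\log n)$-approximation for joint block diagonalization with any fixed block size, and hence an agnostic guarantee for cumulant-based ISA.
2. We prove a rounding theorem that turns an overcomplete family of almost invariant subspaces into an orthogonal decomposition. Its main difficulty, absent for $d=1$, is that removing one block distorts all the others.
3. We show that the dependence on $n$ in the rounding theorem is optimal over $\mathbb C$.

### 1.2 Organization

Section 2 introduces the basic objects, and Section 3 formulates the problem and its relaxation. We present the algorithm in Section 4 and its guarantees in Section 5, and conclude in Section 6. Complete proofs are given in the appendices.

### 1.3 Notations

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and "Hermitian" means symmetric over $\mathbb R$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a tuple $A=(A_1,\dots,A_m)$ we set $\|A\|^2=\sum_k\|A_k\|^2$. Operations on tuples are componentwise, so that $AV-VB=(A_kV-VB_k)_{k}$ and $[B,X]=(B_kX-XB_k)_k$. The letters $c_0,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants. Throughout,
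$$\rho(n,d):=(10^6d^4)^d\,\ln(100n).$$

## 2 Preliminaries

If $V$ has full column rank, its *polar factor* is the isometry $\mathcal P(V)=V(V^*V)^{-1/2}$. A *label of size $s$* is an $m$-tuple of Hermitian $s\times s$ matrices.

**Definition 2.1 (Rigidity and splitting).** The *rigidity* of a label $B$ of size at least two is
$$\gamma(B)=\min\{\|[B,X]\|:\ X=X^*,\ \operatorname{tr}X=0,\ \|X\|=1\}.$$
For labels of size one, we set $\gamma(B)=\infty$.

To *split* $B$, take a minimizer $X$, cut its spectrum at the largest gap between consecutive eigenvalues, and let $U_1,U_2$ be orthonormal bases of the two spectral subspaces. The *children* of $B$ are $U_1^*BU_1$ and $U_2^*BU_2$. We write $B^{\rm sp}=\sum_{i}U_iU_i^*BU_iU_i^*$. The *pieces* of $B$ are $B$ and all its descendants.

Computing $X$ is an eigenvalue problem. All choices are made by a fixed rule that depends only on $B$. A label of size $s$ has $2s-1$ pieces.

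**Definition 2.2 (Labelled frame).** Let $P$ be an orthogonal projection on $\mathbb F^n$. A *labelled frame for $P$* is a finite family $\mathcal F=(V_a,B_a)_a$, where $B_a$ is a label of size $d_a\le d$, $V_a\in\mathbb F^{n\times d_a}$, and $\sum_aV_aV_a^*=P$. Its *synthesis*, *residuals* and *spread* are
$$\tilde A=\sum_aV_aB_aV_a^*,\qquad R_a=\tilde AV_a-V_aB_a,\qquad \Omega=\sum_a\|R_a\|^2 .$$
Its *cost* for a tuple $A$ is $\operatorname{cost}(A;\mathcal F)=\sum_a\|AV_a-V_aB_a\|^2$.

Splitting an element $(V,B)$ means replacing it by $(VU_1,U_1^*BU_1)$ and $(VU_2,U_2^*BU_2)$. This has the same effect on $\tilde A$ and $\Omega$ as replacing $B$ by $B^{\rm sp}$.

## 3 Problem setup

A *$d$-decomposition* is a family $\Pi=(\Pi_j)_j$ of orthogonal projections of rank at most $d$ that sum to $I_n$. For an $m$-tuple $A$ of Hermitian $n\times n$ matrices, define
$$\operatorname{off}(A;\Pi)=\Big\|A-\sum_j\Pi_jA\Pi_j\Big\|^2=\frac12\sum_j\|[A,\Pi_j]\|^2,\qquad \mathrm{OPT}_d(A)=\min_\Pi\operatorname{off}(A;\Pi).\tag{1}$$
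Thus $\mathrm{OPT}_d(A)$ is the squared distance from $A$ to the tuples with a common block diagonal form of block size at most $d$. For fixed $\Pi$, the map $A\mapsto\sqrt{\operatorname{off}(A;\Pi)}$ is a seminorm bounded by $\|A\|$.

We relax (1) by minimizing the cost over labelled frames for $I_n$. This is a relaxation: if $U_j$ is an orthonormal basis of the range of $\Pi_j$, then the frame $(U_j,U_j^*AU_j)_j$ has cost $\operatorname{off}(A;\Pi)$.

When the labels are restricted to a finite *dictionary* $\mathcal C$, the relaxation is a semidefinite program (SDP). For a label $B$ of size $s$, let $H_B\succeq0$ be the matrix of the quadratic form $V\mapsto\|AV-VB\|^2$ on $\mathbb F^n\otimes\mathbb F^s$. The program is
$$\min\ \sum_{B\in\mathcal C}\langle H_B,Z_B\rangle\quad\text{s.t.}\quad Z_B\succeq0,\qquad\sum_{B\in\mathcal C}\operatorname{tr}_2Z_B=I_n,\tag{2}$$
where $\operatorname{tr}_2$ is the partial trace over the second factor. Writing each $Z_B$ as a sum of terms $\operatorname{vec}(V)\operatorname{vec}(V)^*$ gives a frame of the same cost, and conversely.

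Any frame can be thinned to at most $n^2$ elements without increasing its cost. Indeed, if more than $n^2$ of the matrices $V_aV_a^*$ are nonzero, they satisfy a real linear relation, which has coefficients of both signs. We reweight along this relation, in a direction that does not increase the cost, until one weight vanishes.

## 4 Algorithm

The method has three steps. We first reduce the number of matrices, then find a frame of small cost, and finally round the frame.

**Algorithm 1: Joint block diagonalization**

*Input:* a nonzero tuple $A$, a block size $d$, and $\epsilon\in(0,1)$.

1. (Sketching) Let $m'=\lceil16(d^2+\ln(10n^2))\rceil$. Draw $G\in\mathbb R^{m'\times m}$ with independent $N(0,1/m')$ entries, and set $A'=GA:=(\sum_kG_{lk}A_k)_{l\le m'}$.
2. (Relaxation) Let $\delta=\epsilon/(240\rho(n,d))$. Run Algorithm 3 on $A'/\|A'\|$, and multiply the labels by $\|A'\|$ to obtain a frame $\mathcal F$.
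3. (Rounding) Run Algorithm 2 on $\mathcal F$ with $\omega=\operatorname{cost}(A';\mathcal F)+\delta\|A'\|^2$.

*Output:* the projections $Q_jQ_j^*$ onto the blocks recorded in step 3.

### 4.1 Algorithm motivation

A natural rounding picks an element $a$, outputs the range of $V_a$ as a block, and projects all other elements onto its orthogonal complement. If $V_a$ is a multiple of an isometry, then a small residual means that its range is almost invariant. However, the projection makes the other elements ill-conditioned, and the residual says little about their weak directions. Repairing them at a constant-factor loss each time the dimension halves would accumulate to a power of $n$.

We avoid such repairs by pivoting only on elements that are nearly isometric up to scale. An element that is not has a Gram matrix that is far from scalar and yet almost commutes with its label. Its residual then pays for splitting the label. All splitting is postponed to the end of a phase, so its loss is incurred only $d$ times.

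The tolerance $\eta$ in the conditioning test involves a trade-off. Pivoting inflates the spread at a rate proportional to $\eta$, for a time of order $\log n$. On the other hand, splitting the rejected elements costs a factor $\eta^{-2}$. We therefore let $\eta$ grow exponentially to a constant. This keeps both losses independent of $n$.

### 4.2 Blockwise pivoting

Algorithm 2 maintains recorded pairs $(Q_j,B_j)$, where the $Q_j$ are isometries with orthogonal ranges, and a labelled frame for $P=I-\sum_jQ_jQ_j^*$. We track the tuple
$$\hat A=\sum_jQ_jB_jQ_j^*+\tilde A .$$

**Algorithm 2: Rounding**

*Input:* a labelled frame for $I_n$, and a number $\omega>0$ with $\Omega\le\omega$.

While $P\ne0$, perform the following *phase*.

1. Let $N$ be the number of elements. Set
$$\theta=\frac1{2N},\qquad T=\Big\lceil\frac{\ln(100n)}\theta\Big\rceil,\qquad g^2=10^6d\,\omega,\qquad w_a=\min\{\gamma(B_a)^2,g^2\}.$$
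Write $\Gamma=\sum_aw_a\|V_a\|^2$.
2. For $t=0,\dots,T-1$, let $\eta_t=\frac1{10}e^{-\theta(T-1-t)/4}$ and draw $a$ uniformly. Put $V=V_a/\sqrt2$, and let $\lambda$ and $\mu$ be the largest and smallest eigenvalues of $V^*V$. Call $a$ *admissible* if $0<\lambda\le(1+\eta_t)\mu$. If it is, replace $V_a$ by $V$ and do one of the following.
   - (Pivot) With probability $\lambda$, record $(Q,B_a)$ with $Q=\mathcal P(V)$, and multiply every $V_b$ on the left by $I-QQ^*$.
   - (Deletion) Otherwise, multiply every $V_b$ on the left by $(I-VV^*)^{-1/2}$.
3. Check that $\Omega\le30\omega$, that $\Gamma\le g^2/2$, and that step 2 changed $\hat A$ by at most $1200\,\omega\ln(100n)$ in squared norm. If not, undo step 2 and run it again.
4. Let $J=\{a:\gamma(B_a)>g\}$. Discard the elements of $J$, and multiply the others on the left by $(I-\sum_{a\in J}V_aV_a^*)^{-1/2}$. Split every remaining element, and replace $\omega$ by $10^6d^4\omega$.

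*Output:* the recorded pairs.

### 4.3 Refinement of the labels

A dictionary that is accurate everywhere would be too large. Instead, we repeatedly place coarse nets around direct sums of pieces of the current labels. Direct sums are needed because an optimal block may look reducible at the current accuracy.

**Algorithm 3: Label refinement**

*Input:* a tuple $A$ with $\|A\|=1$, and $\delta\in(0,1)$.

Set $\beta=\rho(d,d)$ and $\alpha=1/(4\sqrt\beta)$. Start from the standard basis vectors with zero labels, and repeat the following $\lceil\log_2(1/\delta)\rceil$ times.

1. List all direct sums $S$, of total size at most $d$, of pieces of the current labels. Repetitions are allowed.
2. For each $S$ and each power of two $r\in[\sqrt{\beta\delta/n},\,2\sqrt{10\beta}]$, take an $\alpha r$-net of the ball of labels of radius $r$ around $S$. Let $\mathcal C$ be the union of these nets.
3. Find a feasible point of (2) within $\delta/4$ of the optimum. Convert it to a frame with at most $n^2$ elements.

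*Output:* the last frame.

### 4.4 Complexity

We work in exact arithmetic, with Hermitian eigendecomposition and random sampling as primitives, as in [11].

Labels of a given size in a sketch of length $m'$ form a real space of dimension $p\le d^2m'$. As a net we take the points within distance $2r$ of $S$ in a cubic lattice of spacing $\alpha r/\sqrt p$. By comparing volumes, there are at most $(13/\alpha)^p$ of them. There are at most $(2dn^2)^d$ sums $S$, so
$$|\mathcal C|\le(2^{d^2}n)^{O(d^3\log(2d))}\log(2/\delta).$$

Program (2) has a bounded feasible set and a strictly feasible point made of equal multiples of the identity. The operator norms of the labels grow by $O(\sqrt\beta)$ per round. An interior point method [20] therefore solves (2) in time polynomial in $n$, $d$, $|\mathcal C|$ and $\log(1/\delta)$.

On a frame with $N$ elements, Algorithm 2 performs $O(d^2N\log(2n))$ iterations of step 2 in expectation (see Appendix A.2). For fixed $d$, the total expected time is polynomial in $n$, $m$ and $\log(1/\epsilon)$.

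## 5 Analysis

### 5.1 Main theorems

Our first result is the rounding theorem. It makes no assumption on the labels or on the conditioning of the frame.

**Theorem 5.1 (Rounding).** *Let $A$ be a Hermitian tuple, let $\mathcal F$ be a labelled frame for $I_n$ with labels of size at most $d$, and let $\omega>0$ satisfy $\operatorname{cost}(A;\mathcal F)\le\omega$. Algorithm 2 stops after at most $d$ phases. It returns isometries $Q_j$ with $\sum_jQ_jQ_j^*=I_n$, and pieces $B_j$ of the labels of $\mathcal F$, such that*
$$\Big\|A-\sum_jQ_jB_jQ_j^*\Big\|^2\le\rho(n,d)\,\omega .$$

**Theorem 5.2 (Performance guarantee).** *For every Hermitian tuple $A$, with probability at least $0.7$, Algorithm 1 returns a $d$-decomposition $\Pi$ with*
$$\operatorname{off}(A;\Pi)\le250\,\rho(n,d)\,\mathrm{OPT}_d(A)+\epsilon\|A\|^2 .$$
*For fixed $d$, the ratio is $O(\log n)$ and the expected running time is polynomial in $n$, $m$ and $\log(1/\epsilon)$.*

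Keeping the best of $k$ runs reduces the failure probability to $0.3^k$. The next result shows that no rounding of this relaxation can have a better dependence on $n$ over $\mathbb C$.

**Theorem 5.3 (Sharpness).** *Let $\mathbb F=\mathbb C$ and $n\ge4$. There is a tuple $A$ of four Hermitian $n\times n$ matrices that has a frame of cost at most $C$ with labels of size one, and that satisfies, for every $d$,*
$$\mathrm{OPT}_d(A)\ge c_0\frac{\log n}{\log(2d)}-C .$$

We also record the consequence for ISA. For a real symmetric tensor $\kappa$ of order four, let $\operatorname{cross}(\kappa;\Pi)=\|\kappa-\sum_j\Pi_j^{\otimes4}\kappa\|^2$. If $\kappa$ is the fourth cumulant of a random vector, this is the energy of the cross-cumulants between the subspaces. It vanishes when the components in the different subspaces are independent.

**Corollary 5.4 (Agnostic ISA).** *Let $\hat\kappa$ be any symmetric estimate of $\kappa$. Applied to the $n^2$ slices $\hat\kappa(\cdot,\cdot,e_k,e_l)$, Algorithm 1 returns, with probability at least $0.7$, a $d$-decomposition $\Pi$ with*
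$$\operatorname{cross}(\kappa;\Pi)\lesssim\rho(n,d)\Big(\min_{\Pi'}\operatorname{cross}(\kappa;\Pi')+\|\hat\kappa-\kappa\|^2\Big)+\epsilon\|\hat\kappa\|^2,$$
*where the minimum is over all $d$-decompositions.*

### 5.2 The sketch of proof

**• Step 1: Control the spread and the cost of splitting.** For a multiple of an isometry, a random pivot or deletion does not increase the expected spread. For an admissible element, the increase is proportional to $\eta_t$. Each admissible step also removes weight from $\Gamma$, and the weight of the other elements is bounded by their residuals. This gives
$$\mathbb E\,\Omega_{t+1}\le(1+2\theta\eta_t)\,\mathbb E\,\Omega_t,\qquad \mathbb E\,\Gamma_{t+1}\le(1-\theta)\,\mathbb E\,\Gamma_t+\frac{32d\,\theta}{\eta_t^2}\,\mathbb E\,\Omega_t .\tag{3}$$
With our schedule, both quantities end at $O(d\omega)$. Hence splitting costs only $O(d^4\omega)$.

**• Step 2: Control the total displacement.** We write each increment of $\hat A$ as a martingale difference plus a term attached to the pivot block. Terms attached to different pivots are orthogonal. The squared displacements therefore add up, to a total of $O(\omega\log n)$ per phase.

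**• Step 3: Find the frame.** We apply Theorem 5.1 inside each unknown optimal block, where the dimension is at most $d$. It shows that the block is close to a direct sum of pieces of the current labels. Each round of Algorithm 3 then halves the excess cost.

## 6 Discussion and conclusion

We have shown that joint block diagonalization with bounded block size can be approximated within a factor $O(\log n)$ in polynomial time, with no separation, irreducibility or noise assumption. The result is a complexity statement. The rounding step is elementary, but the dictionary in Algorithm 3 is far too large for practical use.

Several questions remain. First, our ratio is $d^{O(d)}\log n$ and the exponent of the running time grows with $d$; we do not know whether both can be made polynomial in $d$. Second, Theorem 5.3 concerns the relaxation over $\mathbb C$, and does not exclude a constant ratio by other means. Third, we bound the block sizes rather than prescribe them. The guarantee holds against every prescribed pattern with sizes at most $d$, but the output need not have that pattern.

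## Appendix A. Proof of the main theorems

### A.1 Important technical ingredients

The following four lemmas are proved in Appendix B. In Lemmas A.1 and A.3, $(V_a,B_a)_a$ is a labelled frame for $P$.

**Lemma A.1 (Frame identities).** *We have $\sum_aR_aV_a^*=0$. For every tuple $X$ with $X=XP$, Hermitian or not,*
$$X-\tilde A=\sum_a(XV_a-V_aB_a)V_a^*,\qquad\sum_a\|XV_a-V_aB_a\|^2=\|X-\tilde A\|^2+\Omega.\tag{4}$$
*For every set $J$ of elements and all tuples $Y_a$ of matching sizes,*
$$\Big\|\sum_{a\in J}Y_aV_a^*\Big\|^2\le\Big\|\sum_{a\in J}V_aV_a^*\Big\|_{\rm op}\sum_{a\in J}\|Y_a\|^2.\tag{5}$$

**Lemma A.2 (Rigidity).** *Let $B$ be a label of size between $2$ and $d$.*

*(a) $\|B-B^{\rm sp}\|^2\le d^3\gamma(B)^2/4$.*

*(b) Let $X$ be a Hermitian tuple and $0<\eta\le1$. If the extreme eigenvalues of $V^*V$ satisfy $\lambda>(1+\eta)\mu$, then*
$$\gamma(B)^2\|V\|^2\le32d\,\eta^{-2}\|XV-VB\|^2.$$

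**Lemma A.3 (Deletion).** *Suppose that $M=\sum_{a\in J}V_aV_a^*$ has $\|M\|_{\rm op}\le1/2$. Put $S=(I-M)^{-1/2}$ and $F=\sum_{a\in J}R_aV_a^*$. Then $(SV_b,B_b)_{b\notin J}$ is a labelled frame for $P$, with spread*
$$\sum_{b\notin J}\|SR_b\|^2-\|SFS\|^2 .$$
*Its synthesis is $\tilde A+\Delta$, where $\|\Delta\|\le2\|F\|$. Moreover, $P_0\Delta P_0=0$ for every orthogonal projection $P_0$ with $P_0M=0$.*

**Lemma A.4 (One step).** *Suppose that step 2 of Algorithm 2 draws an element $a$ that is admissible with tolerance $\eta\le1/10$. Put $c=\|R_a\|^2/2$, and let primes denote values after the step. With expectations taken over the choice between pivot and deletion,*
$$\mathbb E\,\Omega'\le\Omega+2\eta c,\qquad\mathbb E\,\Gamma'\le\Gamma-\tfrac12w_a\|V_a\|^2 .$$
*Moreover, $\hat A'-\hat A=\xi+L$, where*
$$\mathbb E\,\xi=0,\qquad\mathbb E\|\xi\|^2\le4c,\qquad\mathbb E\|L\|^2\le16c,\qquad L=PLP,\qquad P'LP'=0 .$$

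We also use a standard bound [7, Theorem II.13]. If $G_0$ is an $s\times r$ matrix of independent $N(0,1)$ entries and $s\ge r$, then for $u>0$,
$$\mathbb P\{\sigma_{\min}(G_0)\le\sqrt s-\sqrt r-u\}\le e^{-u^2/2}.\tag{6}$$

### A.2 Proof of Theorem 5.1

Write $\ell=\ln(100n)$. Consider a phase that starts with $\Omega\le\omega$, and one run of its step 2. The labels and the weights $w_a$ are fixed during this run.

**The spread and the weight.** Each element is drawn with probability $2\theta$, so Lemma A.4 gives the first inequality in (3). It also shows that the conditional expectation of $\Gamma_{t+1}$ is at most
$$\Gamma_t-\theta\sum_{a\text{ admissible}}w_a\|V_a\|^2.$$
An element that is not admissible either has $V_a=0$ or satisfies the hypothesis of Lemma A.2(b). Such elements contribute at most $32d\,\Omega_t/\eta_t^2$ to $\Gamma_t$. This gives the second inequality in (3).

Since $\theta\le1/2$, we have $\sum_{j\ge0}\theta e^{-\theta j/4}\le5$ and $\sum_{j\ge0}\theta e^{-\theta j/2}\le5/2$. The first bound gives $\sum_t2\theta\eta_t\le1$. Hence $\mathbb E\,\Omega_t\le3\omega$ for all $t\le T$. Since $\Gamma_0\le ng^2$, the second bound gives
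$$\mathbb E\,\Gamma_T\le e^{-\theta T}ng^2+9600\,d\omega\sum_{j\ge0}\theta e^{-\theta j/2}\le\frac{g^2}{100}+24000\,d\omega\le\frac{g^2}{20}.$$

**The displacement.** Let $c_t,\xi_t,L_t$ be as in Lemma A.4, and let them be zero when the drawn element is not admissible. Then
$$\mathbb E\sum_tc_t\le\theta\sum_t\mathbb E\,\Omega_t\le3\omega(\ell+\tfrac12).$$
The $\xi_t$ are martingale differences. For $t<t'$ we have $P_{t+1}L_tP_{t+1}=0$ and $L_{t'}=P_{t+1}L_{t'}P_{t+1}$, so $\langle L_t,L_{t'}\rangle=0$. By the triangle inequality in $L^2$,
$$\mathbb E\|\hat A_T-\hat A_0\|^2\le(2+4)^2\,\mathbb E\sum_tc_t\le120\,\omega\ell .$$
By Markov's inequality, each of the three checks in step 3 fails with probability at most $1/10$. A run is therefore accepted with probability at least $0.7$.

**The end of the phase.** After an accepted run, $\sum_{a\in J}\|V_a\|^2\le\Gamma/g^2\le1/2$, so Lemma A.3 applies. By that lemma and (5), discarding $J$ changes $\hat A$ by at most $2\sqrt{15\omega}\le8\sqrt\omega$, and leaves a spread of at most $60\omega$.

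The remaining elements have size at least two, and after the multiplication they satisfy $\sum_a\gamma(B_a)^2\|V_a\|^2\le g^2$. By Lemma A.2(a),
$$\sum_a\|V_a(B_a-B_a^{\rm sp})\|^2\le d^3g^2/4=(500d^2)^2\omega .$$
By (5), splitting changes $\hat A$ by at most $500d^2\sqrt\omega$. Apply (4) to the split frame, with $X$ equal to the synthesis before splitting. It shows that the new spread is at most $(8+500d^2)^2\omega\le10^6d^4\omega$, as the next phase requires.

In total, the phase changes $\hat A$ by at most
$$(35\sqrt\ell+8+500d^2)\sqrt\omega\le300d^2\sqrt{\ell\omega}.$$

**All phases.** Each phase lowers the largest label size by at least one, and the number of elements never exceeds $d$ times its initial value. If all labels have size one, then $\Gamma=g^2\operatorname{rank}P$, so an accepted run ends with $P=0$. There are thus at most $d$ phases, and at the end $\hat A=\sum_jQ_jB_jQ_j^*$.

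Initially, (4) gives both $\Omega\le\omega$ and $\|A-\hat A\|^2\le\omega$. Therefore
$$\Big\|A-\sum_jQ_jB_jQ_j^*\Big\|\le\sqrt\omega+300d^2\sqrt{\ell\omega}\sum_{i=0}^{d-1}(1000d^2)^i\le(1000d^2)^d\sqrt{\ell\omega}.\qquad\blacksquare$$

### A.3 Proof of Theorem 5.2

For the tuple $A$ under consideration, fix an optimal $d$-decomposition, with orthonormal bases $U_i$ of its blocks. Put
$$B_i^\star=U_i^*AU_i,\qquad D=\sum_iU_iB_i^\star U_i^*,\qquad\mathrm{OPT}=\mathrm{OPT}_d(A)=\|A-D\|^2 .$$
Let $\mathcal F=(V_a,B_a)_a$ be a frame for $I_n$, with cost $\tau$ for $A$. For each $i$, the family $(U_i^*V_a,B_a)_a$ is a frame for the identity in dimension at most $d$. Let $e_i^2$ be its cost for $B_i^\star$. Since $\sum_a\|(A-D)V_a\|^2=\mathrm{OPT}$,
$$\sum_ie_i^2=\operatorname{cost}(D;\mathcal F)\le(\sqrt\tau+\sqrt{\mathrm{OPT}})^2 .\tag{7}$$

**Lemma A.5.** *If $\|A\|=1$, then Algorithm 3 returns a frame of cost at most $3\,\mathrm{OPT}+2\delta$.*

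*Proof.* Suppose that a round starts with cost $\tau\le4$. Put $\omega_i=e_i^2+\delta/n$. By (7),
$$\delta/n\le\omega_i\le10,\qquad\sum_i\omega_i\le2\tau+2\,\mathrm{OPT}+\delta.$$

Apply Theorem 5.1 to $B_i^\star$. It gives a unitary $O_i$ and a direct sum $S_i$ of pieces of the current labels such that $\|O_i^*B_i^\star O_i-S_i\|^2\le\beta\omega_i$. The algorithm lists $S_i$, and it uses a radius $r\in[\sqrt{\beta\omega_i},2\sqrt{\beta\omega_i}]$. So the dictionary contains a label $B_i'$ with
$$\|O_i^*B_i^\star O_i-B_i'\|^2\le\alpha^2r^2\le\omega_i/4 .$$

The frame $(U_iO_i,B_i')_i$ has cost $\mathrm{OPT}+\sum_i\|O_i^*B_i^\star O_i-B_i'\|^2$. Including the SDP accuracy, the round ends with cost
$$\tau'\le\tfrac12\tau+\tfrac12(3\,\mathrm{OPT}+\delta).$$
The initial cost is $1$ and $\mathrm{OPT}\le1$, so the condition $\tau\le4$ persists. After $j$ rounds, the cost is at most $2^{-j}+3\,\mathrm{OPT}+\delta$. $\blacksquare$

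*Proof of Theorem 5.2.* Each matrix position of $B_i^\star$ defines a vector in $\mathbb F^m$, indexed by the members of the tuple. Let $E_{ii'}\subseteq\mathbb R^m$ be the span of the real and imaginary parts of these vectors for $B_i^\star$ and $B_{i'}^\star$. Its dimension is at most $2d^2$.

Apply (6) with $u^2=2\ln(10n^2)$, and take a union bound over the at most $n^2$ pairs. With probability at least $0.9$, we have $\|Gx\|\ge\|x\|/2$ on every $E_{ii'}$. By Markov's inequality, each of the bounds
$$\|G(A-D)\|^2\le10\,\mathrm{OPT},\qquad\|A'\|^2\le10\|A\|^2$$
also holds with probability at least $0.9$. Assume that all three events occur.

The tuple $GD$ has the same block form as $D$, so $\mathrm{OPT}_d(A')\le10\,\mathrm{OPT}$. Write $\rho=\rho(n,d)$. Lemma A.5 and Theorem 5.1 give
$$\operatorname{off}(A';\Pi)\le30\rho\,(\mathrm{OPT}+\delta\|A\|^2).\tag{8}$$

For any matrix $Z$, the $(i,i')$ block of $[D,Z]$ is $B_i^\star Z_{ii'}-Z_{ii'}B_{i'}^\star$, where $Z_{ii'}=U_i^*ZU_{i'}$. At each position, its real and imaginary parts lie in $E_{ii'}$. Hence $\|[D,Z]\|\le2\|[GD,Z]\|$ for all $Z$ simultaneously. By (1), $\operatorname{off}(D;\Pi)\le4\operatorname{off}(GD;\Pi)$. Using the seminorm property twice, we obtain
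$$\sqrt{\operatorname{off}(A;\Pi)}\le(1+2\sqrt{10})\sqrt{\mathrm{OPT}}+2\sqrt{\operatorname{off}(A';\Pi)} .$$
Squaring and inserting (8) gives
$$\operatorname{off}(A;\Pi)\le(108+240\rho)\,\mathrm{OPT}+240\rho\,\delta\|A\|^2,$$
which implies the claim. The running time was bounded in Section 4.4. $\blacksquare$

*Proof of Corollary 5.4.* Let $A(\kappa)$ be the tuple of slices of $\kappa$, and work in a basis adapted to $\Pi$. Then $\operatorname{off}(A(\kappa);\Pi)$ is the sum of the squared entries of $\kappa$ whose first two indices lie in different blocks. By symmetry, any of the six pairs of indices gives the same sum. An entry whose indices are not all in one block separates at least three pairs. Therefore
$$\operatorname{off}(A(\kappa);\Pi)\le\operatorname{cross}(\kappa;\Pi)\le2\operatorname{off}(A(\kappa);\Pi).$$
Since $\|A(\hat\kappa)-A(\kappa)\|=\|\hat\kappa-\kappa\|$, the claim follows from Theorem 5.2 and the seminorm property. $\blacksquare$

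### A.4 Proof of Theorem 5.3

Let $\zeta=e^{2\pi i/n}$, and define unitaries by $Ue_j=\zeta^je_j$ and $We_j=e_{j+1}$ for $j\in\mathbb Z_n$. Then $UW=\zeta WU$. Let $A=(\operatorname{Re}U,\operatorname{Im}U,\operatorname{Re}W,\operatorname{Im}W)$, where $\operatorname{Re}U=(U+U^*)/2$ and $\operatorname{Im}U=(U-U^*)/(2i)$.

**A frame of bounded cost.** Let $f$ be the unit vector proportional to $\max\{0,\lfloor\sqrt n\rfloor-|j|\}$, where $|j|$ is the cyclic distance to $0$. Then $\|Uf-f\|^2+\|Wf-f\|^2\lesssim1/n$.

Put $v_{ab}=n^{-1/2}U^aW^bf$ for $a,b\in\mathbb Z_n$. The matrix $\sum_{a,b}v_{ab}v_{ab}^*$ commutes with $U$ and $W$ and has trace $n$, so it equals $I_n$. Label $v_{ab}$ by the real and imaginary parts of $\zeta^b$ and $\zeta^{-a}$. Since $U$ and $W$ are normal, the cost is
$$n\big(\|Uf-f\|^2+\|Wf-f\|^2\big)\le C.$$

**Blocks of size one.** Take a basis attaining $\mathrm{OPT}_1(A)$. In this basis, let $U_0$ and $W_0$ be the diagonal unitaries formed from the phases of the diagonal entries of $U$ and $W$. They commute. Since $1-x\le1-x^2$ on $[0,1]$,
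$$\|U-U_0\|^2+\|W-W_0\|^2\le2\,\mathrm{OPT}_1(A).$$
Let $r_k$ and $r_k'$ count the singular values larger than $1/4$ of $U^k-U_0^k$ and $W^k-W_0^k$, respectively. We claim that
$$\sum_{k=1,2,4,\dots}\frac{r_k+r_k'}{k^2}\lesssim\mathrm{OPT}_1(A),\qquad\text{and}\qquad r_k+r_k'\gtrsim k^2\ \text{ whenever }k^2\le n/4.\tag{9}$$
Together, these give $\mathrm{OPT}_1(A)\gtrsim\log n$.

For the first claim, consider the map $\mathcal T(X)=UXU_0^*$, which is unitary for the Frobenius inner product. Let $\mathcal M_k=\frac1{16k}\sum_{j=0}^{16k-1}\mathcal T^j$. Then
$$(U^k-U_0^k)U_0^{-k}=(\mathcal T^k-1)\mathcal M_kI+F_k,\qquad F_k=(\mathcal T^k-1)(1-\mathcal M_k)I .$$
The first term telescopes to a signed sum of $2k$ unitaries divided by $16k$, so its operator norm is at most $1/8$. Thus $r_k\le64\|F_k\|^2$.

Let $\nu$ be the spectral measure of $\mathcal T$ at the vector $I$. Then $\|F_k\|^2\lesssim\int\min\{1,k^4|z-1|^4\}\,d\nu(z)$. Summing over powers of two gives
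$$\sum_k\frac{r_k}{k^2}\lesssim\int|z-1|^2d\nu(z)=\|U-U_0\|^2 .$$
The same argument applies to $r_k'$.

For the second claim, join $U_0^k$ to $U^k$ by the path $X_t=U_0^ke^{itH}$, $t\in[0,1]$, where $H$ is Hermitian and $\|H\|_{\rm op}\le\pi$. The singular values of $X_t-X_0$ are nondecreasing in $t$, so at most $r_k$ of them exceed $1/4$. Join $W_0^k$ to $W^k$ by a path $Y_t$ in the same way.

Put $Z_t=X_tY_tX_t^*Y_t^*$, so that $Z_0=I$ and $Z_1=\zeta^{k^2}I$. By changing one factor at a time, we can write $Z_t-I$ as a matrix of operator norm at most $1$ plus a matrix of rank at most $2(r_k+r_k')$. Hence at most $2(r_k+r_k')$ eigenvalues of $Z_t$ have argument outside $[-\pi/2,\pi/2]$.

Fix a smooth real function $\psi$ on the circle with $\psi(e^{i\phi})=\phi$ for $|\phi|\le\pi/2$, and let $\psi'$ be its angular derivative. The Hermitian matrix $K_t=-iZ_t^*\dot Z_t$ has operator norm at most $4\pi$. It is traceless because $\det Z_t=1$. Therefore
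$$\Big|\frac{\rm d}{{\rm d}t}\operatorname{tr}\psi(Z_t)\Big|=\big|\operatorname{tr}\big((\psi'(Z_t)-I)K_t\big)\big|\lesssim r_k+r_k' .$$
For $k^2\le n/4$, we have $\operatorname{tr}\psi(Z_1)-\operatorname{tr}\psi(Z_0)=2\pi k^2$. This proves (9).

**Blocks of size $d$.** Restrict the frame $(v_{ab})$ to each block of an optimal $d$-decomposition. Apply Theorem 5.1 in each block, with labels of size one and dimension at most $d$. By (7),
$$\mathrm{OPT}_1(A)\le\mathrm{OPT}_d(A)+\rho(d,1)\big(\sqrt C+\sqrt{\mathrm{OPT}_d(A)}\big)^2 .$$
Since $\rho(d,1)\lesssim\log(2d)$, the theorem follows. $\blacksquare$

## Appendix B. Proof of the lemmas in Appendix A.1

We use the following elementary fact. If $H\succeq hI$ with $h>0$, then
$$\|HX+XH\|\ge2h\|X\|,\tag{10}$$
as one sees in an eigenbasis of $H$.

### B.1 Proof of Lemma A.1

We have $\sum_aR_aV_a^*=\tilde AP-\tilde A=0$, and the first identity in (4) follows in the same way. For the second, write $XV_a-V_aB_a=(X-\tilde A)V_a+R_a$ and expand the squares. The cross terms sum to zero because $\sum_aV_aR_a^*=0$. Inequality (5) is the bound $\|YV^*\|\le\|Y\|\|V\|_{\rm op}$ for the concatenated matrices $Y=[Y_a]_{a\in J}$ and $V=[V_a]_{a\in J}$. $\blacksquare$

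### B.2 Proof of Lemma A.2

(a) Let $s$ be the size of $B$, and let $X$ be the minimizer in Definition 2.1. Its eigenvalues $x_i$ have mean zero and variance $1/s$, so they span an interval of length at least $2/\sqrt s$. The largest consecutive gap is therefore at least $2s^{-3/2}$. In an eigenbasis of $X$,
$$\gamma(B)^2=\sum_{k,i,j}|(B_k)_{ij}|^2(x_i-x_j)^2\ge4s^{-3}\|B-B^{\rm sp}\|^2 .$$

(b) Put $R=XV-VB$. Then $[B,V^*V]=V^*R-R^*V$, so $\|[B,V^*V]\|^2\le4\lambda\|R\|^2$. The traceless part of $V^*V$ has squared norm at least $(\lambda-\mu)^2/2$. Hence
$$\gamma(B)^2(\lambda-\mu)^2\le8\lambda\|R\|^2 .$$
The claim follows from $\lambda-\mu\ge\eta\lambda/2$ and $\|V\|^2\le d\lambda$. $\blacksquare$

### B.3 Proof of Lemma A.3

Since $M=PMP$, we have $S(P-M)S=P$, so the new family is a frame for $P$. Take $X=S\tilde AS^{-1}$. Then $X(SV_b)-(SV_b)B_b=SR_b$. Lemma A.1, applied to both frames, gives
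$$X-(\tilde A+\Delta)=\sum_{b\notin J}SR_bV_b^*S=-SFS .$$
The formula for the spread now follows from (4).

Put $H=S^{-1}$. Multiplying the last display on the left by $H$ gives $H(\tilde A+\Delta)-\tilde AH=FS$. Adding the adjoint of this equation, we get
$$H\Delta+\Delta H=FS+SF^* .$$
Since $H\succeq I/\sqrt2$, inequality (10) gives $\|\Delta\|\le2\|F\|$.

If $P_0M=0$, then $P_0H=P_0S=P_0$ and $FP_0=0$. Multiplying the last display by $P_0$ on both sides gives $P_0\Delta P_0=0$. $\blacksquare$

### B.4 Proof of Lemma A.4

Replace the element $(V_a,B_a)$ by two copies of $(V,B)$, where $V=V_a/\sqrt2$ and $B=B_a$. This does not change $\tilde A$, $\Omega$ or $\Gamma$. The step removes one copy, whose residual $R$ has $\|R\|^2=c$. Below, $b$ ranges over all other elements, including the second copy.

Since $V_aV_a^*\preceq I$, we have $\mu\le\lambda\le1/2$. Put
$$Q=\mathcal P(V),\qquad P_0=P-QQ^*,\qquad S=(I-VV^*)^{-1/2},\qquad u=\|P_0R\|^2\le c .$$
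Because $\lambda$ is the largest eigenvalue of $VV^*$,
$$\lambda P_0+(1-\lambda)S^2\preceq I .\tag{11}$$

**The weight.** By (11), $\mathbb E\|V_b'\|^2\le\|V_b\|^2$ for every $b$. The removed copy had weight $w_a\|V_a\|^2/2$. This proves the bound on $\mathbb E\,\Gamma'$.

**The spread.** After a pivot, the synthesis is $P_0\tilde AP_0$, and the residual of element $b$ is $P_0R_b-P_0\tilde AQQ^*V_b$. The same expression vanishes for the removed copy. Sum the squares over all elements, including that copy. The cross terms cancel by Lemma A.1, so
$$\Omega'=\sum_b\|P_0R_b\|^2+u+\|P_0\tilde AQ\|^2 .$$
Moreover, $P_0R=P_0\tilde AV$, which gives $\|P_0\tilde AQ\|^2\le u/\mu$.

After a deletion, Lemma A.3 with $F=RV^*$ gives $\Omega'=\sum_b\|SR_b\|^2-\|SRV^*S\|^2$. Since $P_0S=P_0$ and $V^*S^2V\succeq\frac\mu{1-\mu}I$, the subtracted term is at least $u\mu/(1-\mu)$.

We average the two cases and use (11):
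$$\mathbb E\,\Omega'\le\Omega-c+u\Big(\frac\lambda\mu+\lambda-\frac{(1-\lambda)\mu}{1-\mu}\Big)=\Omega-c+u\Big(\frac\lambda\mu+\frac{\lambda-\mu}{1-\mu}\Big).$$
The last bracket is at most $1+2\eta$, because $\lambda\le(1+\eta)\mu$ and $\mu\le1/2$. Hence $\mathbb E\,\Omega'\le\Omega+2\eta c$.

**The displacement.** A deletion changes $\hat A$ by the tuple $\Delta$ of Lemma A.3. It satisfies $\|\Delta\|^2\le4\lambda c$, $\Delta=P\Delta P$ and $P_0\Delta P_0=0$.

A pivot changes $\hat A$ by $K=QBQ^*+P_0\tilde AP_0-\tilde A$, which also satisfies $K=PKP$ and $P_0KP_0=0$. To bound it, put $H=(V^*V)^{1/2}$ and $E=Q^*\tilde AQ-B$. Then $Q^*R+R^*Q=EH+HE$, so (10) gives $\|E\|^2\le\|Q^*R\|^2/\mu=(c-u)/\mu$. Consequently,
$$\|K\|^2=\|E\|^2+2\|P_0\tilde AQ\|^2\le2c/\mu\le4c/\lambda .$$

Both $\Delta$ and $K$ are determined before the random choice is made. Define
$$(\xi,L)=\begin{cases}(\Delta,\ 0)&\text{after a deletion},\\[2pt] \big(-\frac{1-\lambda}\lambda\Delta,\ \ K+\frac{1-\lambda}\lambda\Delta\big)&\text{after a pivot}.\end{cases}$$
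Then $\hat A'-\hat A=\xi+L$, $\mathbb E\,\xi=0$, $L=PLP$ and $P'LP'=0$. Finally,
$$\mathbb E\|\xi\|^2=\frac{1-\lambda}\lambda\|\Delta\|^2\le4c,\qquad\mathbb E\|L\|^2\le\lambda\Big(\|K\|+\frac{\|\Delta\|}\lambda\Big)^2\le16c.\qquad\blacksquare$$
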